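# What Small Graphs Reveal About a Random GNN: Sharp Rates for Size Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A student graph neural network (GNN) that imitates a random teacher on small graphs often fails on large ones. We ask how much of this failure any learner could avoid, and determine the answer up to constants for ReLU teachers of any fixed depth and every width. Given the labels of all graphs with at most $N$ nodes, the best possible relative squared error is $\Theta(N^{-3})$ on every graph of minimum degree at least $2N$. Two labeled graphs suffice to attain this rate, because a random GNN is nearly a linear function of two walk counts. On Erdős–Rényi graphs, the optimal error is the cube of the gap between the reciprocal degrees of the training and test data. Gradient descent in the kernel regime misses the optimal rate on regular graphs by at least a factor of the training degree. Finally, for wide teachers, $\ell$ labeled large regular graphs reduce the worst error over regular graphs by a factor of order $\ell^3$, and no more.

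## 1 Introduction

The same GNN can be evaluated on graphs of any size, and labels are usually cheaper for small graphs. It is therefore tempting to train on small graphs and predict on large ones.

Yehudai et al. (2021) identified an obstacle. The state of a node after $d$ layers is a function of its $d$-pattern, which is its depth-$d$ computation tree. If large graphs contain unseen patterns, some networks fit the small graphs and fail on the large ones. To test whether training finds such networks, they labeled graphs with a randomly initialized teacher GNN and trained a student. The student failed when the degrees grew with the graph size. A self-supervised task, predicting the layer counts of the pattern tree, reduced the error but did not remove it.

A perfect student exists in this experiment, but the data need not identify it. This raises a question about the experiment itself: **"How well can the best learner predict a random teacher on large graphs?"** The answer separates the error caused by training from the error caused by missing information.

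This paper makes four contributions. (1) We prove a lower bound for all learners, test graphs and teacher widths. (2) We match it using two labeled graphs and two coordinates of the self-supervised label above. (3) We prove that kernel-regime training has a strictly worse rate. (4) We determine the value of a few labeled large graphs. To our knowledge, these are the first matching bounds on the Bayes error of size generalization for a random GNN.

## 2 Preliminaries

**Notation.** Graphs are finite and simple, have no isolated nodes, and carry the constant node feature $1$. Let $w_k(v)$ be the number of walks of length $k$ from $v$, and let $W_k(G)=\sum_v w_k(v)$. The pattern-tree descriptor of Yehudai et al. is $(w_0(v),\dots,w_d(v))$ in this setting. We define
$$t(G)=W_{d-1}(G)/W_d(G).$$
This number lies between the smallest and largest reciprocal degree in $G$. It equals $1/D$ on a $D$-regular graph.

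**The random teacher.** Fix a depth $d\ge1$, bias scales $\beta_1,\dots,\beta_{d+2}\ge0$ and a width $m\ge1$. Let $\sigma$ be the ReLU, and put $T_k(x)=m^{-1/2}\sigma(\Xi_kx)$, where $\Xi_k$ has $m$ rows. Starting from $h_v^{(0)}=1$, the teacher computes
$$h_v^{(k)}=T_k\Big(\sum_{u\sim v}h_u^{(k-1)},\ h_v^{(k-1)},\ \beta_k\Big),\qquad 1\le k\le d.$$
A sum readout and a two-layer head follow:
$$h^{(d+1)}=T_{d+1}\Big(\sum_v h_v^{(d)},\ \beta_{d+1}\Big),\qquad f(G)=\xi_{\rm out}\cdot(h^{(d+1)},\beta_{d+2}).$$
All entries of the $\Xi_k$ and of $\xi_{\rm out}$ are independent and uniform on $[-1,1]$. By positive homogeneity, a width-32 teacher with all parameters uniform on $[-0.1,0.1]$, as in Yehudai et al., has this form up to a constant factor.

**Constants.** Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d$, the $\beta_k$, and a parameter $\kappa$ where one appears. They never depend on the width or the graphs.

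## 3 Overview

### 3.1 The prediction problem

A learner receives the teacher's exact labels on a training set and outputs a prediction $\hat f(G)$. It may be randomized, know the teacher's distribution, and use unlimited computation and unlabeled data.

We have $\mathbb E f(G)^2\asymp W_d(G)^2$ (Appendix A), so we define the *relative error* as
$$R(\hat f;G)=\frac{\mathbb E(\hat f(G)-f(G))^2}{W_d(G)^2}.$$
The expectation is over the teacher and the learner, with the graphs fixed. The *Bayes error* $R^*(G)$ is the infimum over all learners.

### 3.2 Summary of the main argument

**(i) Some error is unavoidable.** Let $\delta$ be the gap in reciprocal degree between training and test data. A fraction of order $\delta$ of the first-layer neurons switch on inside this gap. Their test outputs have relative size $\delta$, and later layers cannot cancel them on average. The resulting squared error has order $\delta^3$.

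**(ii) The rest of the teacher is two-dimensional.** Up to an error of the same order, the teacher is a linear combination of $W_d$ and $W_{d-1}$.

**(iii) Kernel-regime training loses more.** It does not extrapolate both of these components, and its error is at least of order $\delta^2$.

**(iv) Large labeled graphs help by shortening the gaps.** Their degrees should be evenly spaced on the reciprocal scale.

## 4 No learner can close the gap

**Theorem 4.1.** *Suppose that all reciprocal degrees in all training graphs lie in an interval $J\subseteq[0,1]$. For every test graph $G$,*
$$R^*(G)\ \ge\ c\,\operatorname{dist}(t(G),J)^3.$$

The proof is in Appendix A. The training set may be infinite, and the test graph need not be close to regular. Since unlabeled graphs are free in our model, the bound also applies to every self-supervised method.

## 5 Two walk counts are enough

**Theorem 5.1.** *Let $0\le t_0<t_1\le1$. There are random variables $\alpha,\alpha'$, determined by the teacher and by $t_0,t_1$, with the following properties.*

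*(a) For every graph $G$ whose reciprocal degrees lie in $[t_0,t_1]$,*
$$\mathbb E\big(f(G)-\alpha W_d(G)-\alpha'W_{d-1}(G)\big)^2\le C\big((t_1-t_0)^3+t_1^4\big)W_d(G)^2.$$

*(b) If $t_0=0$, the left side is at most $C\,t(G)^2W_d(G)^2$ for every graph $G$.*

With $t_0=0$, part (a) needs only a lower bound on the degrees. The same coefficients then serve graphs of all sizes, however uneven their degrees are.

The theorem suggests the **two-point predictor**: take two labeled graphs with different values of $t$, and fit a linear combination of $W_d$ and $W_{d-1}$ to their labels. This is a linear head on the summed pattern-tree descriptor. Our main result is that it is optimal.

**Theorem 5.2.** *Let $N\ge4$, and let the training set consist of all graphs with at most $N$ nodes. If $G$ has minimum degree at least $2N$, or if $t(G)\le N^{-3/2}$, then*
$$R^*(G)\asymp N^{-3}.$$
*The two-point predictor attains this rate using only the cliques $K_N$ and $K_{\lceil N/2\rceil}$.*

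We next consider the distributions used in the original experiment.

**Theorem 5.3.** *Fix $\kappa>1$. Let the training graphs be Erdős–Rényi graphs whose expected degrees lie in $[\lambda,\kappa\lambda]$ and come within $\sqrt\lambda$ of every point of this interval. Let $G$ be an Erdős–Rényi graph of expected degree $\lambda'\ge\lambda/\kappa$. Suppose that all these graphs have $M$ nodes in total and that $\lambda/\log^3M\to\infty$. Put*
$$\delta=\operatorname{dist}\Big(\frac1{\lambda'},\Big[\frac1{\kappa\lambda},\frac1\lambda\Big]\Big).$$
*With probability tending to one over the graphs,*
$$R^*(G)\asymp\delta^3\quad\text{if }\delta\ge\lambda^{-4/3},\qquad R^*(G)\le C\lambda^{-4}\quad\text{otherwise}.$$
*A two-point predictor attains both upper bounds.*

The three theorems are proved in Appendix B.

**Examples.** (i) Keep the edge probability $p$ fixed, train on $G(n,p)$ for each $n\in[N,5N/4]$, and test at a size $n\ge2N$ that is polynomial in $N$. The smallest possible squared loss is
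$$\Theta\big(n^2(np)^{2d}/(Np)^3\big).$$
Yehudai et al. observed losses that grow with both test size and depth. The optimal learner shows both trends. At this level of precision, depth enters only through the scale of the labels.

(ii) Rescale $p$ so that the test degree stays in the training range. The relative error drops from order $\lambda^{-3}$ to $O(\lambda^{-4})$, whether or not the $d$-patterns of the test graph were seen in training.

(iii) For even $d$, we have $t(G)^2\le |V(G)|/\sum_v\deg(v)^2$ (Appendix B). Theorem 5.2 therefore eventually applies to any family whose mean squared degree diverges. This includes preferential attachment graphs, whose average degree is bounded but whose limiting degree law has exponent three (Bollobás et al., 2001).

## 6 Kernel-regime training is suboptimal

Consider a student with the architecture of Section 2, standard Gaussian initialization, and no biases in its head. In the infinite-width kernel regime, gradient descent on the squared loss gives, on average over the initialization, ridgeless regression with the neural tangent kernel (Jacot et al., 2018; Du et al., 2019). Call this predictor $\hat f_{\rm NTK}$. Appendix C gives its kernel explicitly and proves the following.

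**Theorem 6.1.** *Fix $\kappa>1$ and let $\lambda$ be sufficiently large. Train on any finite nonempty set of regular graphs with degrees in $[\lambda,\kappa\lambda]$. For every regular graph $G$ of degree at least $2\kappa\lambda$,*
$$R(\hat f_{\rm NTK};G)\ge c\lambda^{-2}.$$

If two training degrees have ratio bounded away from one, the two-point predictor has error $O(\lambda^{-3})$ on the same data. In this setting, all but an $O(1/\lambda)$ fraction of the student's error is avoidable, and a linear head on the pattern-tree descriptor avoids it.

## 7 Improving size generalization with a few labels

Yehudai et al. also found that a handful of labeled large graphs helps. We quantify this when one predictor must serve all larger degrees.

**Theorem 7.1.** *Let $N$ be sufficiently large, $2\le\ell\le N^{1/3}$, and $m\ge\ell N$. Let the training set consist of all graphs with at most $N$ nodes, together with a set $S$ of $\ell$ regular graphs chosen in advance. Then*
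$$\inf_S\ \sup_G R^*(G)\asymp(\ell N)^{-3},$$
*where $G$ ranges over regular graphs of degree at least $N$. The degrees $\lceil\ell N/j\rceil$, $j=1,\dots,\ell$, attain this rate.*

The proof is in Appendix D.

## 8 Related work

**Size generalization.** The closest work is Yehudai et al. (2021). Their theorems construct bad global minima, but do not exclude a learner that selects a good one. Xu et al. (2021) analyze extrapolation in the tangent kernel regime. Transferability results compare a fixed, suitably normalized model across sizes (Ruiz et al., 2020; Levin et al., 2025). Wittig et al. (2026) study which algorithms GNNs can learn from small instances. Tahmasebi and Weber (2026) study how target regularity governs the number of samples needed at unseen sizes. In our problem, the optimal rate is the same with two labels as with all small graphs.

**Simple approximations of GNNs.** Adam-Day et al. (2024) show that many GNN classifiers become constant on large random graphs. Theorem 5.1 gives a two-term approximation that holds uniformly over deterministic graphs. Chen et al. (2021) prove that GNNs are exponentially more expressive than models built on walk counts. Theorem 5.1 shows that a random GNN uses little of this advantage on featureless graphs of large degree.

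**ReLU networks and splines.** The exponent three has a known one-dimensional origin. Wide shallow ReLU networks are related to cubic splines and integrated Brownian motion (Williams et al., 2019; Kristiadi et al., 2021). It is also known that the tangent kernel is rougher than the covariance kernel of the network (Bietti and Bach, 2021). Theorem 6.1 exploits this mismatch, in the spirit of misspecified kriging (Stein, 1999). The two-point predictor is a form of Richardson extrapolation. What is new here is the reduction of deep message passing on irregular graphs to the single variable $t(G)$, with matching bounds for arbitrary learners at every width.

## 9 Conclusion and Discussion

Failure in the student–teacher experiment has two sources. An error cubic in the reciprocal-degree gap is forced by the data. Kernel-regime training adds a larger error, which the pattern-tree descriptor can remove.

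Our results concern featureless graphs and ReLU teachers with random weights. Sections 6 and 7 also use regular graphs, and we do not analyze feature learning or the full pretraining procedure of Yehudai et al. The constants are not optimized, so the theorems give rates and not numerical predictions at the degrees used in their experiments. The optimal rate with categorical node features remains open.

## A Proofs from Section 4

Throughout the appendices, $T$ is a random layer, $\xi$ is one of its rows, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Since $\sigma$ is 1-Lipschitz, fixed vectors $x,x'$ satisfy
$$\mathbb E\|T(x)-T(x')\|^2\le\|x-x'\|^2/3.\tag{1}$$

**Lemma A.1.** *For fixed vectors $x_i$ and reals $y_i$,*
$$\mathbb E\Big\|\sum_i y_iT(x_i)\Big\|^2\ge\frac1{12}\Big\|\sum_i y_ix_i\Big\|^2.$$

*Proof.* The left side is $\mathbb E S(\xi)^2$, where $S(\xi)=\sum_i y_i\sigma(\xi\cdot x_i)$. Since $\sigma(z)-\sigma(-z)=z$, we have $S(\xi)-S(-\xi)=\xi\cdot\sum_i y_ix_i$. The law of $\xi$ is symmetric, so $\frac13\|\sum_i y_ix_i\|^2\le4\,\mathbb E S(\xi)^2$. ∎

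Take finitely many graphs, possibly repeated, with real coefficients $\gamma_G$. Fix $1\le k\le d$. Give the nodes any layer-$k$ states that are independent of the later weights, and run the rest of the teacher. Then
$$\mathbb E\Big(\sum_G\gamma_Gf(G)\Big)^2\ge c\,\mathbb E\Big\|\sum_G\gamma_G\sum_{v\in G}w_{d-k}(v)h_v^{(k)}\Big\|^2.\tag{2}$$
To see this, integrate out $\xi_{\rm out}$ and apply Lemma A.1 conditionally to layers $d+1,d,\dots,k+1$. At each step keep only the first block of the input, and use
$$\sum_vw_j(v)\sum_{u\sim v}h_u=\sum_uw_{j+1}(u)h_u.$$

For the true states, one more application to the first-layer inputs $(\deg v,1,\beta_1)$ gives
$$\mathbb E\Big(\sum_G\gamma_Gf(G)\Big)^2\ge c\Big(\sum_G\gamma_GW_d(G)\Big)^2+c\Big(\sum_G\gamma_GW_{d-1}(G)\Big)^2.\tag{3}$$
Also, (1) and $1\le w_{k-1}(v)\le w_k(v)$ give $\|h_v^{(k)}\|_{L^2}\le Cw_k(v)$ by induction. Together with (3), this proves $\mathbb Ef(G)^2\asymp W_d(G)^2$.

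Both information-theoretic lower bounds use the following observation. Suppose that a map $\theta\mapsto\theta'$ of the weights preserves their law and all training labels. A learner then has the same mean squared error against $f_\theta$ as against $f_{\theta'}$, so
$$\mathbb E(\hat f(G)-f_\theta(G))^2\ge\tfrac14\,\mathbb E(f_\theta(G)-f_{\theta'}(G))^2.\tag{4}$$

For a first-layer row $(\xi_1,\xi_2,\xi_3)$, put $b=-(\xi_2+\beta_1\xi_3)$ and $s=\xi_1/b$. Call the neuron *rising with kink $s$* if $b\in[1/2,1]$ and $s\in[0,1]$. Its output at $v$ is $m^{-1/2}b\,(s\deg v-1)_+$. The event $b\in[1/2,1]$ has probability at least $c$. Given such a $b$, the variable $s$ has density at least $1/4$ on $[0,1]$. Negating a rising row gives a *falling* neuron, with output $m^{-1/2}b\,(1-s\deg v)_+$.

*Proof of Theorem 4.1.* Let $t_0\le t_1$ be the endpoints of $J$, and suppose first that $t(G)<t_0$. Let $Z$ be the set of rising neurons with kink at most $t_0$. They vanish at every training node. Define $\theta'$ by negating the columns of $\Xi_2$ that read these neurons. Since $Z$ depends only on $\Xi_1$, this preserves the law of the weights. It also preserves the training labels.

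Running $\theta'$ is the same as running $\theta$ after negating the $Z$-coordinates of all first-layer states. Apply (2) with $k=1$ to two copies of $G$, carrying the original and the modified states, with coefficients $1$ and $-1$. The sum over the $m$ neurons cancels the factor $1/m$, and we obtain
$$\mathbb E(f_\theta(G)-f_{\theta'}(G))^2\ge c\int_0^{t_0}\Big(\sum_vw_{d-1}(v)(s\deg v-1)_+\Big)^2ds.$$
The inner sum is at least $(sW_d-W_{d-1})_+=W_d\cdot(s-t(G))_+$. The integral is therefore at least $W_d^2(t_0-t(G))^3/3$, and (4) gives the claim.

If $t(G)>t_1$, use the falling neurons with kink in $[t_1,1]$. The inner sum is then at least $W_d\cdot(t(G)-s)_+$, and the rest is unchanged. ∎

## B Proofs from Section 5

We use one published fact: every isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c\|z\|}$, with absolute constants (see Fresen, 2013). After scaling by $\sqrt3$, it applies to the projection of $\xi$ on any plane. In particular, $\xi\cdot u$ has a uniformly bounded density for unit vectors $u$.

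For two vectors, define
$$\Phi(P_0,P_1)=\|P_0\|\,\|P_1\|\,\angle(P_0,P_1)^3,$$
with $\Phi=0$ if either vector is zero. This quantity controls the nonlinearity of a layer and propagates through the network at every width.

**Lemma B.1.** *For fixed $P_0,P_1$ and $a\in[0,1]$:*

*(i) $\mathbb E\|T((1-a)P_0+aP_1)-(1-a)T(P_0)-aT(P_1)\|^2\le C\Phi(P_0,P_1)$.*

*(ii) $\mathbb E\,\Phi(T(P_0),T(P_1))\le C\Phi(P_0,P_1)$.*

*Proof.* Both claims are immediate if either vector is zero. Otherwise let $\varphi$ be their angle, and put $z_j=\xi\cdot P_j$.

(i) The difference $(1-a)\sigma(z_0)+a\sigma(z_1)-\sigma((1-a)z_0+az_1)$ vanishes unless $z_0z_1<0$. In that case it equals $\min((1-a)|z_0|,a|z_1|)$, so its square is at most $|z_0z_1|$.

Let $\zeta$ be the projection of $\xi$ on a plane containing $P_0$ and $P_1$. The event $z_0z_1<0$ places $\zeta$ in a double wedge of total angle $2\varphi$. On this wedge, $|z_j|\le\varphi\|P_j\|\|\zeta\|$. The density bound gives $\mathbb E[\|\zeta\|^2\mathbf 1_{\rm wedge}]\le C\varphi$, which proves (i).

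(ii) By homogeneity, assume $\|P_0\|=\|P_1\|=1$. Put $Q_j=T(P_j)$ and $\mu=\max_j\|Q_j\|$. Let $B$ be the event that at least two rows have $\max(z_0,z_1)>0$. Outside $B$, both $Q_j$ are nonnegative multiples of one coordinate vector, so $\Phi(Q_0,Q_1)=0$. For nonzero $Q_j$ we have $\angle(Q_0,Q_1)\le\pi\|Q_0-Q_1\|/\mu$. Hence
$$\Phi(Q_0,Q_1)\le\pi^3\|Q_0-Q_1\|^3\,\mu^{-1}\mathbf 1_B.$$
Jensen's and Khintchine's inequalities give $\mathbb E\|Q_0-Q_1\|^9\le C\varphi^9$. By Hölder's inequality, it remains to show that $\mathbb E[\mu^{-3/2}\mathbf 1_B]\le C$.

Let $\varepsilon$ be smaller than a suitable absolute constant. On $B\cap\{\mu\le\varepsilon\}$, some two rows satisfy $0<\max(z_0,z_1)\le\varepsilon\sqrt m$. For a given pair, this has probability at most $Cm\varepsilon^2$. The other rows must satisfy $m^{-1}\sum\sigma(z_0)^2\le\varepsilon^2$. By symmetry and the density bound, each row has $z_0\ge c$ with probability at least $1/4$. Hoeffding's inequality therefore bounds the probability of the latter event by $Ce^{-cm}$. Thus
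$$\Pr(B,\ \mu\le\varepsilon)\le Cm^3e^{-cm}\varepsilon^2\le C\varepsilon^2,$$
which gives the required moment bound. ∎

*Proof of Theorem 5.1.* Put $\delta=t_1-t_0$ and $\eta=\delta^{3/2}+t_1^2$.

**Reference states.** For $j\in\{0,1\}$, define
$$P_j^{(1)}=(1,t_j,\beta_1t_j),\qquad Q_j^{(k)}=T_k(P_j^{(k)}),$$
$$P_j^{(k+1)}=(Q_j^{(k)},t_jQ_j^{(k)},0)\ \ (k<d),\qquad P_j^{(d+1)}=(Q_j^{(d)},0).$$
Induction using (1) gives $\|Q_j^{(k)}\|_{L^2}\le C$ and $\|Q_0^{(k)}-Q_1^{(k)}\|_{L^2}\le C\delta$.

Passing from $Q_j^{(k)}$ to $P_j^{(k+1)}$ multiplies each norm by at most $\sqrt2$. By the triangle inequality for angles, it increases the angle by at most $\angle((1,t_0),(1,t_1))\le\delta$. Since $\Phi(P_0^{(1)},P_1^{(1)})\le C\delta^3$, Lemma B.1(ii) gives inductively
$$\mathbb E\,\Phi(P_0^{(k)},P_1^{(k)})\le C\delta^3,\qquad k\le d+1.\tag{5}$$
Let $P^{(k)}(r)$ and $Q^{(k)}(r)$ be the affine functions of $r$ taking the reference values at $t_0$ and $t_1$. By (5) and Lemma B.1(i),
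$$\|T_k(P^{(k)}(r))-Q^{(k)}(r)\|_{L^2}\le C\delta^{3/2}\qquad\text{for }r\in[t_0,t_1].\tag{6}$$

**Normalization by walk counts.** Put
$$g_v^{(k)}=\frac{h_v^{(k)}}{w_k(v)},\qquad r_k(v)=\frac{w_{k-1}(v)}{w_k(v)},\qquad\pi_{vu}=\frac{w_{k-1}(u)}{w_k(v)}\quad(u\sim v).$$
The weights $\pi_{vu}$ sum to one. For $k\ge2$ they satisfy the key identity
$$\sum_{u\sim v}\pi_{vu}\,r_{k-1}(u)=r_k(v).\tag{7}$$
By homogeneity,
$$g_v^{(k)}=T_k\Big(\sum_{u\sim v}\pi_{vu}g_u^{(k-1)},\ r_k(v)g_v^{(k-1)},\ \frac{\beta_k}{w_k(v)}\Big).\tag{8}$$

**Part (a).** The number $1/r_k(v)$ is an average of degrees, so $r_k(v)\in[t_0,t_1]$. We claim that
$$\|g_v^{(k)}-Q^{(k)}(r_k(v))\|_{L^2}\le C\eta.\tag{9}$$
By (1) and (6), it suffices to show that the input in (8) is within $C\eta$ of $P^{(k)}(r_k(v))$ in $L^2$. For $k=1$ the two are equal. For $k\ge2$, replace each $g_u^{(k-1)}$ by $Q^{(k-1)}(r_{k-1}(u))$, which costs $C\eta$ by induction. Now compare the three blocks.

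- The first blocks agree exactly, by (7) and because $Q^{(k-1)}$ is affine.
- Both second blocks are within $t_1\|Q_0^{(k-1)}-Q_1^{(k-1)}\|$ of $r_k(v)Q_0^{(k-1)}$. Their $L^2$ distance is at most $Ct_1\delta\le Ct_1^2$.
- The third blocks differ by at most $\beta_kt_1^k\le\beta_kt_1^2$.

This proves (9).

The readout divided by $W_d$ is the average of the $g_v^{(d)}$ with weights $w_d(v)/W_d$. The same average of the $r_d(v)$ is $t(G)$. The head biases divided by $W_d$ are $O(t_1^2)$, because $W_d\ge W_1\ge t_1^{-2}$. A last use of (1) and (6) gives
$$\|f(G)/W_d-\psi(t(G))\|_{L^2}\le C\eta,\qquad\psi(r):=\xi_{\rm out}\cdot(Q^{(d+1)}(r),0).$$
Writing $\psi(r)=\alpha+\alpha'r$ proves (a). The bound on $\|Q_0^{(d+1)}-Q_1^{(d+1)}\|_{L^2}$ also gives $\|\alpha'\|_{L^2}\le C$.

**Part (b).** Let $t_0=0$ and let $G$ be arbitrary. The last two blocks in (8) have $L^2$ norm at most $Cr_k(v)$. Induction using (1) and (7) gives $\|g_v^{(k)}-Q_0^{(k)}\|_{L^2}\le Cr_k(v)$. Averaging as above, and using $1/W_d\le t(G)$, yields $\|f(G)/W_d-\alpha\|_{L^2}\le Ct(G)$. The bound on $\alpha'$ completes the proof. ∎

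**The two-point predictor.** This predictor extrapolates $f/W_d$ affinely in $t$, so it reproduces $\psi$ exactly. Suppose that $t(G),t(G_1),t(G_2)\in[t_0,t_1]$ and $|t(G_1)-t(G_2)|\ge c(t_1-t_0)$. The extrapolation weights are then bounded. The relative error at $G$ is thus at most $C$ times the sum of the relative approximation errors in Theorem 5.1 at these three graphs.

*Proof of Theorem 5.2.* The training reciprocal degrees exceed $1/N$, while $t(G)\le1/(2N)$ in both cases. Theorem 4.1 gives the lower bound.

For the upper bound, take $t_0=0$ and $t_1=1/(\lceil N/2\rceil-1)\le4/N$. The values of $t$ at the two cliques differ by at least $t_1/2$. Apply Theorem 5.1(a) to the cliques, and part (a) or (b) to $G$. All three errors are $O(N^{-3})$. ∎

*Proof of Theorem 5.3.* By Chernoff's inequality and a union bound, with probability tending to one, every reciprocal degree is within $O(\sqrt{\log M/\lambda^3})=o(\lambda^{-4/3})$ of the reciprocal expected degree of its graph. Theorem 4.1 gives the lower bound.

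Put $\rho=\max(\delta,\lambda^{-4/3})$, so that $\rho=O(1/\lambda)$. The reciprocal expected training degrees fill an interval of length $\asymp1/\lambda$ with mesh $O(\lambda^{-3/2})$. We can therefore choose two of them at distance $\asymp\rho$ from each other and $O(\rho)$ from $1/\lambda'$. All reciprocal degrees of these two graphs and of $G$ lie in an interval of length $O(\rho)$ with right endpoint $O(1/\lambda)$. The two-point predictor has error $O(\rho^3+\lambda^{-4})=O(\rho^3)$. ∎

*The inequality in Example (iii).* The numbers $W_j=\mathbf 1^\top A^j\mathbf 1$, where $A$ is the adjacency matrix, are the moments of a positive measure. For even $d$, Cauchy–Schwarz and log-convexity of the even moments give $t(G)^2\le W_{d-2}/W_d\le W_0/W_2$.

## C Proofs from Section 6

**The kernel.** For regular graphs $G,G'$ of degrees $1/s$ and $1/t$, the tangent kernel is $W_d(G)W_d(G')K(s,t)$. Applying the standard ReLU recursion to (8) gives $K$ as follows. Start with $\Sigma_1=\Theta_1=1+(1+\beta_1^2)st$, and put
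$$\cos\varphi_k=\frac{\Sigma_k(s,t)}{\sqrt{\Sigma_k(s,s)\Sigma_k(t,t)}},\qquad\dot C_k=\frac{\pi-\varphi_k}{2\pi},$$
$$C_k=\sqrt{\Sigma_k(s,s)\Sigma_k(t,t)}\ \frac{\sin\varphi_k+(\pi-\varphi_k)\cos\varphi_k}{2\pi},$$
$$\Sigma_{k+1}=(1+st)C_k+\beta_{k+1}^2(st)^{k+1},\qquad\Theta_{k+1}=\Sigma_{k+1}+(1+st)\dot C_k\Theta_k.$$
In the head steps $k=d,d+1$, replace $1+st$ by $1$ and omit the bias term. Then $K=\Theta_{d+2}$. For a finitely supported signed measure $\nu$, write $\|\nu\|_K^2=\iint K\,d\nu\,d\nu$.

**Lemma C.1.** *There is $j_0>0$ such that the following holds for small $\tau$. If $\nu$ is supported on $[0,\tau]$ and has total mass zero, then with $F(u)=\nu([0,u])$,*
$$\|\nu\|_K^2=(j_0+O(\tau))\int_0^\tau F^2.$$

*Proof.* We show by induction that the restriction of $\Sigma_k$ to $s\ge t$ extends analytically near the origin, that $\Sigma_k(0,0)>0$, and that
$$\sin^2\varphi_k=(s-t)^2H_k(s,t)\quad\text{with $H_k$ analytic and }H_k(0,0)>0.$$
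This is immediate for $k=1$. If it holds for $k$, then on $s\ge t$ the angle $\varphi_k$ is $s-t$ times a positive analytic function. We have $(\sin\varphi+(\pi-\varphi)\cos\varphi)/\pi=1-\varphi^2/2+O(\varphi^3)$. Consequently
$$\Sigma_{k+1}(s,t)=a_sa_t\,\rho(s,t)+b_sb_t,$$
where $a$ and $b$ are analytic, $a_0>0$, $b_0=0$, and $1-\rho$ is $(s-t)^2$ times a positive analytic function. The determinant $\Sigma_{k+1}(s,s)\Sigma_{k+1}(t,t)-\Sigma_{k+1}(s,t)^2$ equals
$$a_s^2a_t^2(1-\rho^2)+(a_sb_t-a_tb_s)^2+2a_sa_tb_sb_t(1-\rho).$$
It is divisible by $(s-t)^2$, with a quotient that is positive at the origin. This completes the induction.

For a kernel $L$, let $j_L(t)=\partial_sL(t^-,t)-\partial_sL(t^+,t)$ be the jump of its derivative across the diagonal. This operation obeys the product rule. It vanishes on $1+st$ and on each $\Sigma_k$, while $j_{\dot C_k}(0)>0$. The recursion therefore gives $j_0:=j_K(0)>0$.

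Off the diagonal, $\partial_s\partial_tK$ is bounded near the origin. Integrating by parts in both variables gives
$$\|\nu\|_K^2=\int_0^\tau j_K(u)F(u)^2\,du+O\Big(\Big(\int_0^\tau|F|\Big)^2\Big).$$
Now use $j_K(u)=j_0+O(\tau)$ and Cauchy–Schwarz. ∎

*Proof of Theorem 6.1.* Put $\tau=1/\lambda$, and let $t_i$ be the reciprocal degree of the training graph $G_i$. Let $t_*=\min_it_i$, $t=t(G)$ and $g=t_*-t$. Then $\tau/(2\kappa)\le g\le\tau$.

Kernel regression predicts $f(G)/W_d(G)$ by $\sum_i\gamma_if(G_i)/W_d(G_i)$. The deterministic weights $\gamma_i$ minimize $\|\nu\|_K$ for
$$\nu=e_t-\sum_i\gamma_ie_{t_i},$$
where $e_u$ is the unit mass at $u$. By minimality and Lemma C.1, as $\lambda\to\infty$,
$$\|\nu\|_K^2\le\|e_t-e_{t_*}\|_K^2=(j_0+o(1))g.\tag{10}$$

Let $M_0=\int d\nu$ and $M_1=\int u\,d\nu(u)$. By (3), the relative error is at least $c(M_0^2+M_1^2)$. It suffices to rule out that both $|M_0|\le g/4$ and $|M_1|\le g/4$.

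Suppose both hold. The measure $\nu_0=\nu-M_0e_\tau$ has mass zero. Its distribution function $F$ is $0$ before $t$ and $1$ on $[t,t_*)$. Moreover,
$$\Big|\int_0^\tau F\Big|=|M_1-\tau M_0|\le g/2.$$
Thus $|\int_{t_*}^\tau F|\ge g/2$, and Cauchy–Schwarz gives
$$\int_0^\tau F^2\ge g+\frac{g^2}{4\tau}\ge g\Big(1+\frac1{8\kappa}\Big).$$
Since $\|\nu-\nu_0\|_K=O(g)=o(\sqrt g)$, Lemma C.1 yields $\|\nu\|_K^2\ge(j_0-o(1))(1+\frac1{8\kappa})g$. This contradicts (10) for large $\lambda$. ∎

## D Proofs from Section 7

*Proof of Theorem 7.1.* **Upper bound.** The reciprocals of the stated degrees are $j/(\ell N)+O(N^{-2})$, so consecutive ones are at distance $\asymp1/(\ell N)$. Every $t\in(0,1/N]$ lies, together with two consecutive ones, in a subinterval of $[0,1/N]$ of length $O(1/(\ell N))$. The two-point predictor has error $O((\ell N)^{-3}+N^{-4})$, which is $O((\ell N)^{-3})$ because $\ell^3\le N$.

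**Lower bound.** The reciprocal degrees of $S$ cut $[0,1/N]$ into at most $\ell+1$ pieces. Put $\delta=1/(3(\ell+1)N)$. For large $N$, the middle third of the longest piece contains a number $t=1/D$ with $D\ge N$ an integer. No training node has reciprocal degree in $(t-\delta,t+\delta)$. Let $G$ be $D$-regular.

Call three rising neurons a *good triple* if their kinks satisfy
$$s_1\in t+\delta[-1,-\tfrac34],\qquad s_2\in t+\delta[-\tfrac12,-\tfrac14],\qquad s_3\in t+\delta[\tfrac34,1].$$
Form $\lfloor m/(\ell N)\rfloor$ disjoint groups of $\ell N$ neurons. Each group contains a good triple with probability at least $c$. Choose one triple from every group that has one. The expected number of chosen triples is at least $cm\delta$.

For a good triple, the function
$$x\mapsto\frac{s_3-s_2}{s_3-s_1}(s_1-x)_+-(s_2-x)_++\frac{s_2-s_1}{s_3-s_1}(s_3-x)_+$$
vanishes outside $(s_1,s_3)$ and is at least $c\delta$ at $x=t$. A rising neuron outputs $m^{-1/2}b\deg(v)(s-1/\deg v)_+$ with $b\in[1/2,1]$. Hence there is a unit vector $u$, supported on the triple, such that $u\cdot h_v^{(1)}=0$ at all training nodes and $u\cdot h_v^{(1)}\ge cD\delta/\sqrt m$ at all nodes of $G$.

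We now define $\theta'$. For each row of $\Xi_2$ and each chosen triple, take the three weights in the first block that read the triple. They form a point of $[-1,1]^3$. Reflect this point in the midpoint of the chord of the cube that passes through it in direction $u$.

Given $\Xi_1$, this map preserves the uniform law and commutes with negation of the row. It preserves all training labels, because every displacement is parallel to the corresponding $u$. The displacements of different triples are independent and have the form $\rho u$, with $\mathbb E\rho=0$ and $\mathbb E\rho^2\ge c$. For the last bound, note that a chord of length $L$ gives conditional second moment $L^2/3$, and that $L\ge1$ for points of $[-\frac12,\frac12]^3$.

Let $\xi'$ be the image of the row $\xi$. Since the map commutes with negation, the proof of Lemma A.1 gives, conditionally on $\Xi_1$,
$$\mathbb E\Big(\sum_iy_i\big(\sigma(\xi\cdot x_i)-\sigma(\xi'\cdot x_i)\big)\Big)^2\ge\frac14\,\mathbb E\Big((\xi-\xi')\cdot\sum_iy_ix_i\Big)^2.$$
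For $d\ge2$, apply (2) with $k=2$ to two copies of $G$, and then this inequality with $y_v=w_{d-2}(v)$. For $d=1$, apply the inequality directly to the single input of the head. In both cases,
$$\mathbb E(f_\theta(G)-f_{\theta'}(G))^2\ge c\,\mathbb E\sum_{\text{triples}}\Big(\sum_vw_{d-1}(v)\,u\cdot h_v^{(1)}\Big)^2\ge c\,m\delta\cdot\frac{\delta^2W_d(G)^2}{m}.$$
By (4), $R^*(G)\ge c\delta^3\ge c(\ell N)^{-3}$. ∎
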